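\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\M{\mathbb{M}}
\newcommand\U{\mathbb{U}}
\newcommand\A{\mathcal{A}}
\newcommand\RR{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal entropy estimates for subspaces of a tensor product, and the suboptimality of Haar random channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $t\in(0,1)$. As $n\to\infty$, the Minimum Output Entropy (MOE) of a Haar random subspace of $\C^k\otimes\C^n$ of dimension $tkn$ tends to a value computed by Belinschi, Collins and Nechita, and Collins and Parraud bounded the probability of falling below it. We determine how far this value can be improved when the subspace and $n$ are chosen freely. As $k\to\infty$, the best possible gain is equivalent to $2\sqrt{t(1-t)}\,\ln k/\sqrt k$. The subspaces achieving it are obtained by scrambling representations of the unitary group with a unitary matrix whose entries almost commute. We give no bound on $n$.

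We also compute the smallest possible maximal Schmidt coefficient up to an error $O(\ln\ln k/k)$, and exactly for two families of values of $t$. For $k=2$ we solve both problems exactly.
\end{abstract}

\section{Introduction}

A subspace $L\subset\C^k\otimes\C^n$ defines a quantum channel, by taking the partial trace over $\C^n$. Its Minimum Output Entropy $H_{\min}(L)$ is the least entanglement entropy of a unit vector of $L$. Since the counterexamples to additivity of Hayden and Winter \cite{HW} and Hastings \cite{Has}, it has been important to find subspaces for which both $H_{\min}(L)$ and the relative dimension $t=\dim L/(kn)$ are large.

Haar random subspaces are the standard candidates. For fixed $k$ and $t$, their MOE converges as $n\to\infty$ to an explicit number $S_{k,t}$ \cite{BCN1,BCN2}. Collins and Parraud \cite{CP} proved that the probability of falling below $S_{k,t}$ by a given amount is exponentially small in $n$, and deduced explicit dimensions for a violation of additivity. However much their probability estimate is sharpened, the level $S_{k,t}$ stays the same. We ask how far this level can be raised by a better choice of the subspace.

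With $h$ the binary entropy, one has for fixed $t$ and large $k$
\begin{equation}\label{eq:haar}
S_{k,t}=(1-t)\ln k+h(t)-2\sqrt{t(1-t)}\,\frac{\ln k}{\sqrt k}+O(k^{-1/2}),
\end{equation}
while an averaging argument shows that no subspace exceeds $(1-t)\ln k+h(t)$. The question is therefore whether the third term of \eqref{eq:haar} is unavoidable. One might expect so: generic subspaces are optimal for the Schmidt rank \cite{CMW}, and this term comes from fluctuations whose mean square is at least of order $1/k$ for every subspace. We show that the whole term can be removed.

\begin{theorem}[see Theorem \ref{thm:main}]
Fix $t\in(0,1)$. As $k\to\infty$, the supremum of $H_{\min}(L)$ over all $n$ and all $L\subset\C^k\otimes\C^n$ with $\dim L\geq tkn$ equals
$$S_{k,t}+\big(2\sqrt{t(1-t)}+o(1)\big)\frac{\ln k}{\sqrt k}.$$
\end{theorem}

The closest earlier constructions come from representation theory. They include the antisymmetric subspace \cite{GHP}, subspaces defined by quantum groups \cite{BC} or by Young diagrams \cite{Reu}, and the complements of symmetric powers of Derksen and Lovitz \cite{DL}. These control the largest Schmidt coefficient well, but their entropy can be very small: the subspaces of \cite{GHP,DL} contain vectors of Schmidt rank $2$. Our construction starts from subspaces of this kind, and flattens their small Schmidt coefficients while almost preserving the largest one. Recent work has produced constructive violations of additivity \cite{LW,SG}, unbounded ones \cite{Wang} and low dimensional ones \cite{five}. It addresses different questions, and we know of no earlier subspaces which improve on the third term of \eqref{eq:haar}.

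Section 2 fixes the notations and states the main theorem, which is proved in Section 3. Section 4 treats the largest Schmidt coefficient, the case $k=2$ and the violation of additivity.

\section{Notations and main theorem}

We write $\Tr_k$ and $\tr_k=\Tr_k/k$ for the traces on $\M_k(\C)$, also when they act on one factor of a tensor product, and we set $|B|_2=(\tr_kB^*B)^{1/2}$. Tensor products with the identity are omitted. If $X=\sum E_{ab}\otimes X_{ab}$ is a matrix with operator entries, possibly rectangular, then
$$X^\Gamma=\sum E_{ba}\otimes X_{ab},\qquad \overline X=\sum E_{ab}\otimes X_{ab}^*.$$
For a column $\xi$ we thus have $\norm{\xi}^2=\norm{\sum\xi_a^*\xi_a}$ and $\Vert\overline\xi\Vert^2=\norm{\sum\xi_a\xi_a^*}$.

A unit vector $\psi\in\C^k\otimes\mathcal H$ has a marginal $\rho_\psi\in\M_k(\C)$, whose eigenvalues we call its Schmidt coefficients. Let $H(\rho)=-\Tr\rho\ln\rho$. For a subspace $L$ with orthogonal projection $P_L$, we set
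$$H_{\min}(L)=\min_{\psi\in L}H(\rho_\psi),\qquad \lambda(L)=\max_{\psi\in L}\norm{\rho_\psi}=\max_{x,y}\langle x\otimes y,P_L\,x\otimes y\rangle,$$
where all vectors have norm one. Both expressions of $\lambda(L)$ are equal to $\max|\langle x\otimes y,\psi\rangle|^2$. Note that $P_L^\Gamma\leq c$ implies $\lambda(L)\leq c$. Finally,
$$S^*_{k,t}=\sup H_{\min}(L),\qquad \lambda^*_{k,t}=\inf\lambda(L),$$
where $n$ is arbitrary and $L\subset\C^k\otimes\C^n$ has dimension at least $tkn$. Replacing $L$ by $L\otimes\C^j$ changes neither $H_{\min}$ nor $\lambda$. A single example therefore gives a sequence with $\dim L_n\sim tkn$, as in \cite{CP}.

The following second moment computation refines the known bound $\lambda^*_{k,t}\geq t$, see \cite{JK}.

\begin{prop}\label{prop:upper}
We have $\lambda^*_{k,t}\geq\frac{kt+1}{k+1}$. If $t\geq1/k$, then $S^*_{k,t}\leq(1-t)\ln k+h(t)$.
\end{prop}

\begin{proof}
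Let $d=\dim L$, let $x$ be uniform on the unit sphere of $\C^k$, and let $X=x^*P_Lx\in\M_n(\C)$. Since $0\leq X\leq\lambda(L)$,
$$\lambda(L)\frac dk\geq\E\Tr_nX^2=\frac{\Tr_n\big((\Tr_kP_L)^2\big)+d}{k(k+1)}\geq\frac{d^2/n+d}{k(k+1)}.$$
This is the first claim. A state with an eigenvalue $\lambda$ has entropy at most $(1-\lambda)\ln k+h(\lambda)$, and this quantity decreases for $\lambda\geq1/k$.
\end{proof}

By \cite{BCN1,BCN2}, if $t+1/k<1$ and $L_n$ is Haar distributed with $\dim L_n\sim tkn$, then almost surely
\begin{align*}
\lambda(L_n)&\to\phi_{k,t}=t+\frac{1-2t}k+\frac2k\sqrt{t(1-t)(k-1)},\\
H_{\min}(L_n)&\to S_{k,t}=(1-\phi_{k,t})\ln(k-1)+h(\phi_{k,t}).
\end{align*}
This gives \eqref{eq:haar}. Our main result says that the bound of Proposition \ref{prop:upper} is attained up to a smaller error.

\begin{theorem}\label{thm:main}
For every $t\in(0,1)$ there exist $C$ and $k_0$ such that for all $k\geq k_0$,
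$$0\leq(1-t)\ln k+h(t)-S^*_{k,t}\leq C\frac{(\ln k)^{5/6}}{\sqrt k}.$$
\end{theorem}

The proof of Proposition \ref{prop:upper} shows the difficulty. The matrix $x^*P_Lx-t$ always has a mean square at least of order $1/k$, and we need its largest eigenvalue to be $o(k^{-1/2})$. Its fluctuations must therefore be almost entirely negative, while the subspace must otherwise behave like a random one.

\section{Proof of main theorem}

We begin with projections whose fluctuations are one-sided. For $J=\{1,\dots,D\}$ the next lemma gives a subspace of \cite{DL}, and its last step is a form of Bombieri's inequality \cite{BBEM}. A similar product formula, for irreducible subspaces, is due to Reuvers \cite{Reu}.

\begin{lemma}\label{lem:young}
Let $k\geq2$, let $J$ be a set of $D\geq1$ positive integers with $\max J\leq k+D-2$, and let $\eta_J=\prod_{j\in J}\frac j{j+1}$. There exist an irreducible unitary representation $\RR$ of $\U_k$ and a $\U_k$-invariant projection $P_J$ on $\C^k\otimes\RR$, of normalized trace $1-(1+D/k)\eta_J$, such that $P_J^\Gamma\leq1-\eta_J$.
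\end{lemma}

\begin{proof}
List the complement of $J$ in $\{1,\dots,k+D-1\}$ as $l_2<\dots<l_k=k+D-1$. Then $\mu_1=D$ and $\mu_i=D+i-1-l_i$ define a partition $\mu$. Let $\RR\subset(\C^k)^{\otimes|\mu|}$ be irreducible of highest weight $\mu$, with highest weight vector $v$. Let $G$ be the projection onto the irreducible component of $\C^k\otimes\RR$ generated by $e_1\otimes v$, and set $P_J=1-G$. By Schur's lemma and Weyl's dimension formula,
\begin{equation}\label{eq:weyl}
\Tr_kG=\prod_{i=2}^k\frac{l_i+1}{l_i}=(k+D)\eta_J,
\end{equation}
which gives the trace of $P_J$.

For a unit vector $u\in\C^k$, let $n_u$ be the sum of the projections $uu^*$ acting on the $|\mu|$ tensor factors. Its largest eigenvalue on $\RR$ is $D$, and we denote by $G_u$ the corresponding spectral projection. By the branching rule, the range of $G_{e_1}$ is irreducible under $\U_{k-1}$, and it contains $v$. Averaging the projection on $e_1\otimes v$ over $\U_{k-1}$ and then over $\U_k$, we get
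$$G=c\int uu^*\otimes G_u\,du$$
for some $c>0$, the integral being over the unit sphere.

On $\RR$ we have $G_u=\binom{n_u}D=\sum_{|I|=D}(uu^*)^{\otimes I}$. Hence $\norm{G_uy}=\norm{f_y(\bar u)}$, where $f_y$ is a vector valued homogeneous polynomial of degree $D$ which depends linearly on $y$. For $\Psi=\sum e_a\otimes y_a$ and $f_a=f_{y_a}$, we obtain
$$\langle\Psi,G^\Gamma\Psi\rangle=c\int\Big\Vert\sum_a\bar z_af_a(z)\Big\Vert^2dz.$$
If $z$ is instead a standard complex Gaussian vector, integration by parts gives
$$\E\Big\Vert\sum_a\bar z_af_a\Big\Vert^2=\sum_a\E\norm{f_a}^2+\E\Big\Vert\sum_a\partial_af_a\Big\Vert^2.$$
Since $\E|z|^{2D+2}=(k+D)\E|z|^{2D}$, it follows from \eqref{eq:weyl} that
$$\langle\Psi,G^\Gamma\Psi\rangle\geq\frac c{k+D}\sum_a\int\norm{G_uy_a}^2du=\eta_J\norm\Psi^2.\qedhere$$
\end{proof}

To reach an arbitrary $t$ we use Cantor's product expansion of a real number \cite{Can}. We set $\kappa_k=2+\log_2\log_2k$.

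\begin{lemma}\label{lem:cantor}
If $k\geq2$ and $0<t<1-\kappa_k/k$, then some $P_J$ has normalized trace $\theta\geq t$ and satisfies $P_J^\Gamma\leq t+\kappa_k/k$. In particular $\theta\leq t+\kappa_k/k$. Moreover, with $\tau$ the normalized trace on $\RR$, the entries of $W=P_J-\theta$ satisfy
\begin{equation}\label{eq:cov}
\sum_aW_{aa}=0,\qquad\tau(W_{ab})=0,\qquad\tau(W_{ab}W_{cd})=\frac{\theta(1-\theta)}{k^2-1}(k\delta_{ad}\delta_{bc}-\delta_{ab}\delta_{cd}).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=1-t-\kappa_k/k$ and $j_0=\lfloor1/y\rfloor$. We start from $J=\{1,\dots,j_0-1\}$, for which $z=\eta_J/y$ lies in $[1,1+1/j_0)$. As long as $z\geq k/(k-1)$, we add to $J$ the integer $j=\lceil1/(z-1)\rceil\leq k-1$. The first such integer exceeds $j_0$. After adding $j$, the new value of $z$ lies in $[1,j^2/(j^2-1))$, so the next integer is at least $j^2$. Thus there are at most $\kappa_k-1$ steps.

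At the end, $y\leq\eta_J<y+1/k<1$. In particular $J$ is non-empty, and Lemma \ref{lem:young} applies. Besides, $|J|\eta_J\leq(j_0+\kappa_k-2)/j_0\leq\kappa_k-1$. Hence $1-\theta\leq y+\kappa_k/k=1-t$ and $P_J^\Gamma\leq1-y$.

The first two identities of \eqref{eq:cov} follow from Schur's lemma. By invariance, $\tau(W_{ab}W_{cd})$ is a combination of $\delta_{ad}\delta_{bc}$ and $\delta_{ab}\delta_{cd}$. Its coefficients are determined by $\sum_aW_{aa}=0$ and $\tr_k\otimes\tau(W^2)=\theta(1-\theta)$.
\end{proof}

The second ingredient is a family of unitaries which almost commute, but are far from having a common eigenvector.

\begin{lemma}\label{lem:twist}
Let $N\geq2$, $\zeta=e^{2\pi\mathbf i/N}$ and $m=3^{\lceil27N^2\ln N\rceil}$. There exist unitary matrices $w_1,\dots,w_m$ such that $w_iw_j=\zeta w_jw_i$ for $i<j$, and such that for all $a\in\C^m$,
$$\Big\Vert\sum_ia_iw_i\Big\Vert\leq\frac{2\sqrt m}N\Big(\sum_i|a_i|^2\Big)^{1/2}.$$
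\end{lemma}

\begin{proof}
We take the usual generators $w_i=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(m-i)}$ of a generalized Clifford algebra, where $X,Z\in\U_N$ satisfy $XZ=\zeta ZX$.

Let $X_1,X_2,X_3$ be contractions which are linear combinations of the $w_i$ over three consecutive intervals of indices. Then $X_1X_2^*X_3=\bar\zeta X_3X_2^*X_1$. Write $\norm{X_1+X_2+X_3}=3-\gamma$. There are unit vectors $y,z$ with $\Re\langle z,X_iy\rangle\geq1-\gamma$ for each $i$, so that $\norm{X_iy-z}$ and $\norm{X_i^*z-y}$ are at most $\sqrt{2\gamma}$. Both $X_1X_2^*X_3y$ and $X_3X_2^*X_1y$ are then within $3\sqrt{2\gamma}$ of $z$. Hence $4/N\leq|1-\zeta|\leq6\sqrt{2\gamma}$, that is $\gamma\geq2/(9N^2)$. By induction over triadic intervals,
$$\Big\Vert\sum a_iw_i\Big\Vert\leq m\Big(1-\frac2{27N^2}\Big)^{\log_3m}\max|a_i|\leq\frac m{N^2}\max|a_i|.$$
If $\sum|a_i|^2=1$, we apply this bound to the coefficients of modulus at most $N/\sqrt m$. The moduli of the others sum to at most $\sqrt m/N$.
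\end{proof}

The third ingredient is freeness, for which we refer to \cite{VDN}. A reduced free product $*_i(\A_i,\tau)$ acts on a Hilbert space spanned by reduced words. Let $q_i$ be the projection onto the words whose first letter is in $\A_i$. These projections are mutually orthogonal. If $\mathcal C$ is a $C^*$-algebra of coefficients and $\E=\tau\otimes\mathrm{id}$, then
\begin{equation}\label{eq:fock}
(1-q_i)X(1-q_i)=\E(X)(1-q_i),\qquad X\in\A_i\otimes\mathcal C.
\end{equation}
Let $X_i\in\A_i\otimes\mathcal C$ be self-adjoint with $\E X_i=0$. Writing $X_i=q_iX_iq_i+q_iX_i(1-q_i)+(1-q_i)X_iq_i$ gives the inequality of Voiculescu \cite{Voi}, in the form due to Junge \cite{Jun}:
\begin{equation}\label{eq:voi}
\Big\Vert\sum X_i\Big\Vert\leq\max\norm{X_i}+2\Big\Vert\sum\E X_i^2\Big\Vert^{1/2}.
\end{equation}

\begin{lemma}\label{lem:haar}
Let $U$ be the canonical Haar unitary of $\M_l(\C)*C(\mathbb T)=\M_l(\C)\otimes\A$, and let $\Omega=1-q_1$.
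\begin{enumerate}
\item[(a)] $\Omega X\Omega=\tr_l(X)\Omega$ for $X\in\M_l(\C)\otimes\mathcal C$, and $\norm{\Pi U(1-\Omega)}^2\leq\tr_l\Pi$ for every projection $\Pi\in\M_l(\C)$.
\item[(b)] Let $f_1,\dots,f_m\in\C^l$ be orthonormal, let $R$ be a set of $r$ indices, and let $u=(e_a^*Uf_j)_{a\in R,j\leq m}$. Then $\norm u^2$ and $\norm{\overline u}^2$ are at most $(r+Cm\sqrt r)/l$, with $C$ universal.
\end{enumerate}
\end{lemma}

\begin{proof}
The first identity is \eqref{eq:fock}. Since $q_1\leq1-q_2$, equation \eqref{eq:fock} also gives $q_1Uq_1=0$. Thus $\norm{\Pi Uq_1}^2\leq\norm{\Pi\Omega}^2=\tr_l\Pi$.

By (a), $\norm{\Pi U\Pi'}\leq\sqrt{\tr_l\Pi}+\sqrt{\tr_l\Pi'}$ for any two projections of $\M_l(\C)$. This bounds $\norm u$, and shows that $\norm{u_{aj}}\leq2/\sqrt l$.

Next, the elements $u_{aj}u_{aj'}^*$, $a\in R$, have trace $\delta_{jj'}/l$, and they are $*$-free. Indeed, $U$ is the limit in distribution of Haar unitaries of size $ln$. Their law is unchanged when the $l$ block rows are multiplied on the left by independent Haar unitaries of size $n$, so Voiculescu's asymptotic freeness theorem applies. By \eqref{eq:voi}, applied to real and imaginary parts, each entry of the $m\times m$ matrix $\overline u^*\overline u-r/l$ has norm at most $C\sqrt r/l$.
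\end{proof}

We can now describe the construction. We fix $t\in(0,1)$ and a large output dimension $\hat k$. From now on the positive constants $C,c$ depend only on $t$, and all inequalities are meant for $\hat k$ large enough. Let $N=\lceil(\ln\hat k)^{2/5}\rceil$, and take $m$ and $w_i$ from Lemma \ref{lem:twist}, so that $m=\hat k^{o(1)}$. We work in a dimension $k=mpr$ such that
\begin{equation}\label{eq:param}
\hat k-\hat k^{1/3}\leq k\leq\hat k,\qquad p\sim\sqrt{k/N},\qquad mr\sim\sqrt{kN}.
\end{equation}
To find such integers, let $m'=\lfloor m/N\rfloor$, $X=\hat k/(mm')$, $a=\lceil\sqrt X\rceil$ and $b=\lceil\sqrt{a^2-X}\rceil=O(X^{1/4})$. Then $0\leq X-(a^2-b^2)\leq2b$, so $p=m'(a+b)$ and $r=a-b$ are suitable.

We call \emph{sectors} the $m$ summands $\C^{pr}$ of $\C^k=\C^m\otimes\C^{pr}$. We also split the coordinates of $\C^{pr}$ into $p$ sets $R_s$ of size $r$, and call \emph{blocks} the spaces $\C^m\otimes\C^{R_s}$, with projections $\Pi_s$. Our operators are $k\times k$ matrices with entries in
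$$\mathcal W\otimes\A^{\otimes m}\otimes\mathcal F,$$
acting on the tensor product of the corresponding Hilbert spaces. The factors are as follows.
\begin{itemize}
\item $\mathcal W$ is the matrix algebra containing the $w_i$. With $F$ the unitary Fourier matrix of size $m$, we set $\mathbf V=(F\diag(w_i))\otimes I_{pr}$. Both $\mathbf V$ and $\overline{\mathbf V}$ are unitary, and $\tr_k(\mathbf VB\mathbf V^*)=\tr_kB$ for $B\in\M_k(\C)$.
\item $\A$ is the algebra of Lemma \ref{lem:haar} with $l=pr$. We set $\mathbf U=\bigoplus_gU_g$ and $\mathbf\Omega=\bigoplus_g\Omega_g$, where the copies $U_g,\Omega_g$ of $U,\Omega$ act on the sector $g$ and on the $g$-th factor of $\A^{\otimes m}$.
\item We apply Lemma \ref{lem:cantor} in dimension $mr$, with $t\hat k/k$ in place of $t$, and write $\kappa=\kappa_{mr}$. It provides $P_J$, $\RR$ and $\theta$, with $\theta\to t$. The algebra $\mathcal F$ is the reduced free product of $p$ copies of $B(\RR)$. We set $P_0=\bigoplus_sP^{(s)}$ and $Q_0=\sum_s\Pi_s\otimes q_s$, where $P^{(s)}$ is a copy of $P_J$ acting on the block $s$, with entries in the $s$-th free factor.
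\end{itemize}
Finally we define
$$T=\mathbf U\mathbf V,\qquad P=T^*P_0T,\qquad Q=T^*Q_0T,\qquad Q^\perp=1-Q,\qquad W=P-\theta.$$
Our subspaces will be matrix approximations of the range of $P$. The projection $Q$ only serves in the analysis.

Conjugation by a unitary with commuting entries would preserve the bound on $P_0^\Gamma$. The next lemma shows that $T$ is close enough to such a unitary. The reason is that $\mathbf V$ spreads every vector over many sectors, and that entries of $\mathbf U$ in different sectors commute.

\begin{lemma}\label{lem:onesided}
For every unit vector $x\in\C^k$, we have $x^*Wx\leq\delta$, where $\delta=C\kappa/\sqrt{kN}$.
\end{lemma}

\begin{proof}
Fix a block $s$. Let $\xi$ be the part of the column $Tx$ in this block, and let $Y_{ab}=\xi_a^*\xi_b-\xi_b\xi_a^*$. We first show that
\begin{equation}\label{eq:comm}
\norm{Y^\Gamma}\leq\frac C{Np},\qquad\Big\Vert\sum_{a,b}Y_{ab}^*Y_{ab}\Big\Vert^{1/2}\leq\frac C{Np}.
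\end{equation}

Write $x=\sum_{i,j\leq m}x_{ij}\,e_i\otimes f_j$ with $(f_j)$ orthonormal. Let $u^g$ be the matrix of Lemma \ref{lem:haar}(b) for $U_g$ and $R_s$, and let
$$\Theta=\Big(\bigoplus_gu^g\Big)\big((F\diag(w_i))\otimes I_m\big).$$
Then $\xi=\Theta x$, where $x$ is read as the vector $(x_{ij})$. The entries of the first factor of $\Theta$ commute with those of the second, so $\overline\Theta$ factorizes in the same way. Hence $\norm\Theta^2,\Vert\overline\Theta\Vert^2\leq2/p$, and the same bounds hold for $\xi$ and $\overline\xi$.

The part $\xi^g$ of $\xi$ in the sector $g$ is $u^g$ applied to the column $(\sum_iF_{gi}x_{ij}w_i)_j$. By Lemma \ref{lem:twist}, the squared norms of the entries of this column sum to at most $4/N^2$. Thus
\begin{equation}\label{eq:sector}
\norm{\xi^g}^2,\ \Vert\overline{\xi^g}\Vert^2\leq\frac8{N^2p}.
\end{equation}

Consider first the pairs $a,b$ lying in different sectors. There, $\Theta_{a\nu}^*\Theta_{b\mu}=\gamma_{\mu\nu}\Theta_{b\mu}\Theta_{a\nu}^*$, where $\gamma_{\mu\nu}\in\{1,\zeta,\bar\zeta\}$ does not depend on $a,b$. Hence $Y_{ab}=(\Theta M\Theta^*)_{ba}$, with $M_{\mu\nu}=(\gamma_{\mu\nu}-1)x_\mu\bar x_\nu$. The Hilbert--Schmidt norm of $M$ is at most $2\pi/N$, so $\norm{\Theta M\Theta^*}\leq4\pi/(Np)$. The column made of all entries of $\Theta M\Theta^*$ is $(\Theta\otimes I)(I\otimes\overline\Theta)$ applied to the vector $(M_{\mu\nu})$, so it satisfies the same bound. Deleting the pairs which lie in a common sector at most doubles the first norm, and does not increase the second.

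Consider now the pairs $a\sim b$ lying in a common sector. For any column $\chi$, the matrices $\sum E_{ba}\otimes\chi_b\chi_a^*$ and $\sum E_{ba}\otimes\chi_a^*\chi_b$ have norm at most $\norm\chi^2$. For the second one, this is the Cauchy--Schwarz inequality applied to $\sum_{a,b}\langle\chi_ay_b,\chi_bz_a\rangle$. By \eqref{eq:sector}, these pairs contribute at most $16/(N^2p)$ to $\norm{Y^\Gamma}$. Moreover,
$$\Big\Vert\sum_{a\sim b}\xi_b^*\xi_a\xi_a^*\xi_b\Big\Vert\leq\norm\xi^2\max_g\Vert\overline{\xi^g}\Vert^2,\qquad\Big\Vert\sum_{a\sim b}\xi_a\xi_b^*\xi_b\xi_a^*\Big\Vert\leq\Vert\overline\xi\Vert^2\max_g\norm{\xi^g}^2.$$
Both are at most $16/(Np)^2$, which proves \eqref{eq:comm}.

Let $Z=\theta+\kappa/(mr)-P^{(s)}$. By Lemma \ref{lem:cantor}, $Z^\Gamma\geq0$ and $\sum_aZ_{aa}=\kappa$. The map $E_{ba}\mapsto Z_{ab}$ is therefore completely positive, of norm $\kappa$. Applying it to $\xi\xi^*$ and to $Y^\Gamma$, we get
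$$\xi^*Z\xi\geq X_s:=\sum_{a,b}Z_{ab}Y_{ab},\qquad\norm{X_s}\leq\frac{C\kappa}{Np}.$$
Let $\E$ be the trace on the factor $\mathcal F$. By \eqref{eq:cov} and \eqref{eq:comm},
$$\norm{\E X_s}=\frac\kappa{mr}\Big\Vert\sum_aY_{aa}\Big\Vert\leq\frac{2\kappa}{k},\qquad\E(X_s-\E X_s)^2\leq\frac1{mr}\sum_{a,b}Y_{ab}^*Y_{ab}\leq\frac C{N^2kp}.$$
Summing over the $p$ blocks and using \eqref{eq:voi}, we obtain
$$x^*Wx\leq\frac\kappa{mr}+\Big\Vert\sum_sX_s\Big\Vert\leq\frac{3\kappa}{mr}+\frac{C\kappa}{Np}+\frac C{N\sqrt k}.$$
We conclude with \eqref{eq:param}.
\end{proof}

The following lemma expresses that, in the other respects which matter for the entropy, $P$ behaves like a projection free from $\M_k(\C)$.

\begin{lemma}\label{lem:flat}
We have $Q^\perp WQ^\perp=0$. Besides, for every self-adjoint $B\in\M_k(\C)$,
\begin{align}
\norm{BQ}&\leq m|B|_2+\norm B/\sqrt p,\label{eq:f1}\\
\norm{Q^\perp WBWQ^\perp-\theta(1-\theta)\tr_k(B)Q^\perp}&\leq Cm|B|_2/\sqrt k,\label{eq:f2}\\
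\norm{BWQ^\perp}&\leq2|B|_2+Cm\norm B/\sqrt k.\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cov} and \eqref{eq:fock}. Let $B'=\mathbf VB\mathbf V^*$ and $\widetilde B=TBT^*$, and denote by $X_{gg}$ the compression of a matrix $X$ to the sector $g$. Since $\tr_kB'^2=|B|_2^2$, we have
\begin{equation}\label{eq:gg}
\tr_{pr}\big((B'^2)_{gg}\big)\leq m|B|_2^2.
\end{equation}
The $q_s$ are mutually orthogonal and commute with $\widetilde B$. Hence
$$\norm{BQ}\leq\max_s\norm{B'\mathbf U^*\Pi_s}\leq\norm{B'\mathbf\Omega}+\norm B\max_s\norm{\Pi_s\mathbf U(1-\mathbf\Omega)}.$$
By Lemma \ref{lem:haar}(a), the last maximum is at most $p^{-1/2}$, and $\norm{B'\mathbf\Omega}^2\leq\sum_g\norm{\tr_{pr}((B'^2)_{gg})}\leq m^2|B|_2^2$. This proves \eqref{eq:f1}.

Let $W^{(s)}=P^{(s)}-\theta$, and let $\widetilde B^{(s)}$ be the compression of $\widetilde B$ to the block $s$. The range of $W^{(s)}(1-q_s)$ lies in that of $q_s$. Thus $TQ^\perp WBWQ^\perp T^*$ is block diagonal, with blocks $\E(W^{(s)}\widetilde B^{(s)}W^{(s)})(1-q_s)$. By \eqref{eq:cov},
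$$\E(W^{(s)}\widetilde B^{(s)}W^{(s)})=\theta(1-\theta)\bigg(\tr_{mr}\widetilde B^{(s)}+\frac{\tr_{mr}\widetilde B^{(s)}-\widetilde B^{(s)}}{(mr)^2-1}\bigg).$$
The fraction has norm at most $C\norm B/k\leq C|B|_2/\sqrt k$.

It remains to estimate the diagonal entries of $\widetilde B$. Let $X=B'_{gg}-\tr_{pr}B'_{gg}$. Then $\Omega_gX\Omega_g=0$, and $\norm{X\Omega_g}^2\leq m|B|_2^2$ by \eqref{eq:gg}. Lemma \ref{lem:haar}(a) with $\Pi=E_{aa}$ gives
$$\norm{(U_gXU_g^*)_{aa}}\leq\frac{2\norm{X\Omega_g}}{\sqrt{pr}}+\frac{\norm X}{pr}\leq\frac{4m|B|_2}{\sqrt k}.$$
A block contains equally many coordinates of each sector, and the average of $\tr_{pr}B'_{gg}$ over $g$ is $\tr_kB$. So $\Vert\tr_{mr}\widetilde B^{(s)}-\tr_kB\Vert\leq4m|B|_2/\sqrt k$, which proves \eqref{eq:f2}.

Finally, \eqref{eq:f3} follows from \eqref{eq:f2} applied to $B^2$, since $|B^2|_2\leq\norm B|B|_2$.
\end{proof}

These two lemmas are all that we need to know about $P$ in order to bound the entropy.

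\begin{prop}\label{prop:entropy}
Every unit vector $\psi$ in the range of $P$ satisfies
$$H(\rho_\psi)\geq(1-\theta)\ln k+h(\theta)-C\delta\ln k-C/p.$$
\end{prop}

\begin{proof}
Let $\rho=\rho_\psi$, and let $A$ be the spectral projection of $\rho$ for the eigenvalues larger than $k^{-1/4}$. Then $|A|_2\leq k^{-3/8}$. Lemma \ref{lem:flat} gives $W=QWQ+WQ^\perp+Q^\perp W$, as well as
\begin{equation}\label{eq:A}
\norm{AQ}\leq2p^{-1/2},\qquad\norm{AWQ^\perp}\leq3k^{-3/8},\qquad\norm{AWA}\leq7k^{-3/8}.
\end{equation}
We set $\sigma=\norm{A\psi}^2$, $\psi'=\psi-PA\psi/\theta$ and $\nu=\norm{\psi'}$. Expanding $\nu^2$, we find
\begin{equation}\label{eq:sigma}
\sigma=\theta-\theta\nu^2+\langle A\psi,WA\psi\rangle/\theta.
\end{equation}
In particular $\sigma\leq\theta+o(1)$.

Let $\rho'=(1-A)\rho/(1-\sigma)$ and $B=\max(\ln(k\rho'),-2)$. Let $y$ be the sum of the eigenvalues of $A\rho$ other than the largest one. These eigenvalues are all at most $\sigma-y$, so $\Tr A\rho\ln\rho\leq\sigma\ln\sigma-y$. With $\chi=(1-A)\psi$, it follows that
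\begin{equation}\label{eq:deficit}
\ln k-H(\rho)\leq\big(\sigma\ln k-h(\sigma)-y\big)+\langle\chi,B\chi\rangle.
\end{equation}

We start with the first term. The vector $A\psi$ is the sum of a product vector and of a vector of norm $\sqrt y$, both in the range of $A$. By Lemma \ref{lem:onesided}, \eqref{eq:A} and \eqref{eq:sigma},
$$\sigma-\theta\leq-\theta\nu^2+C\delta+Ck^{-3/8}\sqrt y.$$
We have $|h(\sigma)-h(\theta)|\leq C|\sigma-\theta|$, and the function $z\mapsto z\ln k+C|z|$ is increasing and subadditive. Moreover $Ck^{-3/8}\sqrt y\ln k-y\leq1/p$. Consequently,
\begin{equation}\label{eq:heavy}
\sigma\ln k-h(\sigma)-y\leq\theta\ln k-h(\theta)-\theta\nu^2(\ln k-C)+C\delta\ln k+1/p.
\end{equation}

We turn to the second term. We have $-2\leq B\leq\frac34\ln k+C$. For $z\geq0$, the number $\beta=\max(\ln z,-2)$ satisfies $\beta\leq z-1-\beta^2/4$. With $b=|B|_2$, this gives $\tr_kB\leq-b^2/4$, and in particular $b^2\leq8$. We decompose
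$$\chi=\varphi+\varphi'+\psi',\qquad\varphi=WQ^\perp A\psi/\theta,\qquad\varphi'=(QWQ+Q^\perp W)A\psi/\theta.$$
By \eqref{eq:f1}, \eqref{eq:f3} and \eqref{eq:A},
$$\norm{\varphi'}\leq Cp^{-1/2},\qquad\norm{B\varphi}+\norm{B\varphi'}\leq C(b+k^{-1/3}).$$
By \eqref{eq:A} and \eqref{eq:sigma}, we have $\norm{Q^\perp A\psi}^2\geq\sigma-4/p\geq\theta/2-\nu^2$. Hence \eqref{eq:f2} yields
$$\langle\varphi,B\varphi\rangle\leq-cb^2+C\nu^2+Cbp^{-1/2}.$$
Expanding $\langle\chi,B\chi\rangle$ and maximizing over $b$, we get
\begin{equation}\label{eq:bulk}
\langle\chi,B\chi\rangle-\langle\psi',B\psi'\rangle\leq-cb^2+C\nu^2+C(b+k^{-1/3})(p^{-1/2}+\nu)\leq C\nu^2+C/p.
\end{equation}

Lastly, let $E$ be the spectral projection of $B$ for the eigenvalues larger than $4\ln m$. Since $\rho'$ is a state, $\tr_kE\leq m^{-4}$, so that $\norm{EQ}=o(1)$ by \eqref{eq:f1}. The vector $\psi'$ is in the range of $P$, and $\norm{Q^\perp P}^2=\theta$. Therefore $\norm{E\psi'}^2\leq(\theta+o(1))\nu^2$. As $\ln m=o(\ln k)$, we obtain
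\begin{equation}\label{eq:rest}
\langle\psi',B\psi'\rangle\leq4\nu^2\ln m+\big(\tfrac34\ln k+C\big)\norm{E\psi'}^2\leq\big(\tfrac34\theta+o(1)\big)\nu^2\ln k.
\end{equation}
We insert \eqref{eq:heavy}, \eqref{eq:bulk} and \eqref{eq:rest} in \eqref{eq:deficit}. The total coefficient of $\nu^2$ is $-(\theta/4-o(1))\ln k$, which is negative. The proposition follows.
\end{proof}

It remains to return to finite dimension.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The left inequality is Proposition \ref{prop:upper}. For the right one we use two known facts. Recall that a sequence of tuples converges strongly if the traces and the norms of all $*$-polynomials in them converge.
\begin{itemize}
\item Independent Haar unitaries, together with strongly convergent deterministic matrices, almost surely converge strongly to Haar unitaries which are free from each other and from the deterministic limit \cite[Theorem 1.4]{CM}.
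\item Strong convergence implies the convergence of the norms of polynomials with coefficients in any exact $C^*$-algebra, see \cite[Section 9]{HT}. Exactness passes to subalgebras, to minimal tensor products and, by \cite{Dyk}, to reduced free products. So all our algebras are exact.
\end{itemize}
By the first fact, the entries of $U_g$ are strong limits of the blocks of Haar unitary matrices. Likewise, the entries of the $P^{(s)}$ are jointly strong limits of those of $(1\otimes V_s)(P_J\otimes I_j)(1\otimes V_s^*)$ as $j\to\infty$, where the $V_s$ are independent Haar unitaries on $\RR\otimes\C^j$.

Fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\{B\in\M_k(\C):0\leq B\leq1\}$. By the second fact, we can replace the $m+1$ factors $\A,\dots,\A,\mathcal F$ by these matrix models, one after the other, so that $\norm{PBP}$ increases by at most $\varepsilon$ in total for every $B$ in the net. After these substitutions $T$ is still unitary, and $P_0$ is still a projection of normalized trace $\theta$. We obtain a subspace $L\subset\C^k\otimes\C^n$ of dimension $\theta kn$, such that
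$$\norm{P_LBP_L}\leq\norm{PBP}+3\varepsilon\qquad\text{for all }0\leq B\leq1.$$

Let $\mathcal K$ be the closed convex hull of the marginals of the unit vectors in the range of $P$. For $B\geq0$, we have $\norm{PBP}=\max_{\rho\in\mathcal K}\Tr\rho B$. By separation, as in \cite[Section 3]{CP}, every marginal of a unit vector of $L$ is within $6\varepsilon$ of $\mathcal K$ in trace norm. The entropy is concave and uniformly continuous. For $\varepsilon$ small enough, Proposition \ref{prop:entropy} thus gives
$$H_{\min}(L)\geq(1-\theta)\ln k+h(\theta)-C\delta\ln k-C/p.$$

We view $L$ as a subspace of $\C^{\hat k}\otimes\C^n$, of dimension $\theta kn\geq t\hat kn$. By \eqref{eq:param} and Lemma \ref{lem:cantor}, both $\theta-t$ and $\ln(\hat k/k)$ are at most $C\delta$. We conclude by noting that
$$\delta\ln k+\frac1p\leq C\frac{(\ln\hat k)^{4/5}\ln\ln\hat k}{\sqrt{\hat k}}\leq C\frac{(\ln\hat k)^{5/6}}{\sqrt{\hat k}}.\qedhere$$
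\end{proof}

\section{Application to Quantum Information Theory}

\subsection{The largest Schmidt coefficient}

The number $1-\lambda(L)$ is the geometric measure of entanglement of $L$. Haar random subspaces give $\phi_{k,t}=t+2\sqrt{t(1-t)/k}+O(1/k)$. For this quantity Lemma \ref{lem:cantor} alone is enough to improve the power of $k$, with explicit subspaces.

\begin{theorem}\label{thm:lambda}
For every $k\geq2$ and $t\in(0,1)$,
$$\max\left\{\frac{kt+1}{k+1},\ \min\Big(1,\frac{kt}{k-1}\Big)\right\}\leq\lambda^*_{k,t}\leq t+\frac{2+\log_2\log_2k}k.$$
The left inequality is an equality for $t=\frac{k+1-j}{kj}$ with $j\in\{2,\dots,k\}$, and for $t=\frac{(k-1)(j-1)}{kj}$ with any integer $j\geq2$. The corresponding values are $1/j$ and $1-1/j$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:cantor}, or is trivial if it is at least $1$. The equality cases follow from Lemma \ref{lem:young}, with $J=\{j-1\}$ and $J=\{1,\dots,j-1\}$ respectively.

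In view of Proposition \ref{prop:upper}, it remains to show that if $d=\dim L$ and $\lambda=\lambda(L)<1$, then $\lambda\geq d/((k-1)n)$. Define $A_x:\C^n\to L^\perp$ by $A_xy=(1-P_L)(x\otimes y)$, so that $G_x=A_x^*A_x\geq(1-\lambda)\norm x^2$. Choose an orthonormal basis $(e_b)$ of $\C^k$ such that $e_1$ minimizes $\det G_x$ on the unit sphere. Let $R$ be the projection of $L^\perp$ onto the range of $A_{e_1}$, which has dimension $n$.

For $b\geq2$, the function $z\mapsto\ln\det G_{e_1+ze_b}-n\ln(1+|z|^2)$ is minimal at $0$. Computing $\partial_z\partial_{\bar z}$ at this point, we get
$$n\leq\Tr\big(G_{e_1}^{-1}A_{e_b}^*(1-R)A_{e_b}\big)\leq\frac{\Tr\big((1-R)A_{e_b}A_{e_b}^*\big)}{1-\lambda}.$$
Since $\sum_bA_{e_b}A_{e_b}^*$ is the identity of $L^\perp$, summing over $b$ gives $(k-1)n(1-\lambda)\leq kn-d-n$.
\end{proof}

In particular, the antisymmetric subspace of \cite{GHP} is exactly optimal for its relative dimension. So is the complement of $\mathrm{Sym}^{j}\C^k$ in $\C^k\otimes\mathrm{Sym}^{j-1}\C^k$, one of the subspaces of \cite{DL}. For the parameters $(k,t)=(184,1/10)$ of \cite{CP}, the choice $J=\{8\}$ gives $\lambda(L)=1/9$, whereas $\phi_{k,t}>0.148$.

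\subsection{Channels with a qubit output}

When $k=2$, the largest Schmidt coefficient determines the entropy, and the optimum is a step function of $t$.

\begin{theorem}
If $j\geq1$ is an integer and $\frac{j-1}{2j}<t\leq\frac j{2(j+1)}$, then $\lambda^*_{2,t}=\frac j{j+1}$ and $S^*_{2,t}=h\big(\frac1{j+1}\big)>S_{2,t}$. If $t\geq1/2$, then $\lambda^*_{2,t}=1$ and $S^*_{2,t}=0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:lambda} gives the case $t\geq1/2$ and the bound $\lambda^*_{2,t}\leq j/(j+1)$.

Conversely, suppose that $d=\dim L>(j-1)n/j$. The homogeneous polynomials $f:\C^2\to\C^n$ of degree $j$ form a space of dimension $(j+1)n$. Asking that $\nabla f(z)=\sum_ae_a\otimes\partial_af(z)$ lie in $L$ for all $z$ imposes $j(2n-d)<(j+1)n$ linear conditions. So there is a non-zero solution $f$.

Let $z_0$ maximize $\norm f$ on the unit sphere, and let $z_1\perp z_0$ be a unit vector. We have
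$$\norm{f(z_0+\varepsilon z_1)}^2\leq(1+|\varepsilon|^2)^j\norm{f(z_0)}^2.$$
Averaging over the argument of $\varepsilon$ and letting $\varepsilon\to0$, we get $\norm{\partial_{z_1}f(z_0)}^2\leq j\norm{f(z_0)}^2$. By Euler's identity, $\partial_{z_0}f(z_0)=jf(z_0)$. These two derivatives are the components of $\nabla f(z_0)\in L$ in the basis $(\bar z_0,\bar z_1)$. Hence $\lambda(L)\geq j^2/(j^2+j)$.

Finally, $\phi_{2,t}=\frac12+\sqrt{t(1-t)}>\frac12+\frac12\sqrt{1-j^{-2}}\geq\frac j{j+1}$, which gives $S^*_{2,t}>S_{2,t}$.
\end{proof}

\subsection{Violation of the additivity of the Minimum Output Entropy}

Let $\Phi$ be the channel of a subspace of relative dimension at least $t\geq k^{-2}$. The Bell state bound of \cite{HW}, which is the one used in \cite{CP}, reads
$$H_{\min}(\Phi\otimes\bar\Phi)\leq(1-t)\ln(k^2-1)+h(t).$$
By \eqref{eq:haar}, it certifies for Haar random channels a violation of $h(t)-(4+o(1))\sqrt{t(1-t)}\,\ln k/\sqrt k$. By Theorem \ref{thm:main}, for fixed $t$, the supremum of the violations that this inequality can certify is
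$$2S^*_{k,t}-(1-t)\ln(k^2-1)-h(t)=h(t)+O\big((\ln k)^{5/6}/\sqrt k\big).$$

This statement is asymptotic in $k$, and our use of strong convergence gives no value of $n$, so it does not improve the numerical dimensions of \cite{CP}. We also leave open the true order of $(1-t)\ln k+h(t)-S^*_{k,t}$, and whether the factor $\ln\ln k$ in Theorem \ref{thm:lambda} is needed.

\end{document}
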